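\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\begin{center}
\large{\bf Bayesian Distributionally Robust Games with Private Samples:\\ When Does Learning Lead to Nash Equilibrium?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{4mm}

\noindent{\small {\bf Abstract:}
Liu, Su and Xu \cite{LSX} show that Bayesian distributionally robust Nash equilibria converge to equilibria of a limiting game as the players' samples grow. In their model each player responds to decisions that depend on the rivals' samples. We study what happens when the samples are private. The players share a prior on an identifiable family of Lebesgue densities, and the radii of their Kullback--Leibler ambiguity sets are arbitrary. We prove that equilibrium play approaches the Nash equilibria of the full-information game, in all bounded strictly concave games and along all diverging sample sizes, if and only if the prior is purely atomic. For any other prior there are a four-player game and unequal sample sizes for which \emph{every} sequence of equilibria stays away from the unique Nash equilibrium, almost surely on the nonatomic part of the prior. With normal data, failure also occurs for equal sample sizes: in a four-player quadratic entry game, for an open set of interaction coefficients, no sequence of equilibria converges to the Nash equilibrium. Finally, for unconstrained quadratic games with normal data and a normal prior, mean-square convergence for all square-integrable payoff shifts and all diverging sample sizes is equivalent to a P-matrix condition.}

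\vspace{3mm}
\noindent\hrulefill

\section{Introduction}

Suppose that each of $n$ players chooses a decision $x_j\in\X_j$ and receives the payoff $u_j(x_j,x_{-j},\xi)$, where $\xi\in\R^l$ is random. If the distribution of $\xi$ is known, maximizing expected payoffs leads to a stochastic Nash equilibrium. If only a set of plausible distributions is known, maximizing worst-case expected payoffs leads to a distributionally robust Nash equilibrium \cite{LXYZ}.

Liu, Su and Xu \cite{LSX} add statistical learning to this model through the Bayesian approach of Shapiro, Zhou and Lin \cite{SZL}. The players use a parametric family $\{Q_\theta:\theta\in\Theta\}$. Given $\theta$, player $j$ evaluates a profile $x$ by
\begin{equation}\label{eq:v}
v_j(x,\theta):=\inf\big\{\E_Q[u_j(x,\xi)]:\ \KL(Q\,\|\,Q_\theta)\le\epsilon_j\big\},
\end{equation}
where $\KL$ is the Kullback--Leibler divergence and $\epsilon_j\ge0$. We write $\mathcal G(\theta)$ for the full-information game with payoffs $v_j(\cdot,\theta)$. Player $j$ draws its own i.i.d.\ sample $D_j$ of size $N_j$ and updates a prior $\mu$ to the posterior $\mu(\cdot\,|D_j)$. A Bayesian distributionally robust Nash equilibrium (BDRNE) is a profile $\hat x$ with
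\begin{equation}\label{eq:BDRNE}
\hat x_j\in\mathop{\arg\max}_{y\in\X_j}\int_\Theta v_j(y,\hat x_{-j},\theta)\,\mu(d\theta|D_j)\quad\text{for every }j.
\end{equation}
The main asymptotic result of \cite{LSX} is that cluster points of BDRNE, as $\min_jN_j\to\infty$, are equilibria of a limiting game. When the data come from $Q_\theta$ and the posteriors are consistent, that game is $\mathcal G(\theta)$.

Problem \eqref{eq:BDRNE} rests on the Nash conjecture, under which player $j$ takes $\hat x_{-j}$ as given. But $\hat x_{-j}$ depends on the rivals' samples. A firm that keeps its market research secret, and commits to a decision before seeing those of its rivals, does not have this information. Its sample is then a type in the sense of Harsanyi \cite{H67}, and the relevant solution is the Bayesian Nash equilibrium of the resulting game. We write $\E_\theta$ for expectation when all observations are independent with law $Q_\theta$, and $\E$ for expectation when in addition $\theta\sim\mu$.

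\begin{definition}[PSE]
A \emph{private-sample equilibrium} with sample sizes $(N_j)$ is a tuple of measurable maps $D_j\mapsto x_j(D_j)\in\X_j$ such that, for every $j$ and almost every $D_j$,
\begin{equation}\label{eq:PSE}
x_j(D_j)\in\mathop{\arg\max}_{y\in\X_j}\int_\Theta \E_\theta\big[v_j(y,x_{-j}(D_{-j}),\theta)\big]\,\mu(d\theta|D_j).
\end{equation}
\end{definition}

We ask whether PSE also converge to Nash equilibria of $\mathcal G(\theta)$. The setting is a favorable one: the model is correct, the prior is common, the samples are independent given $\theta$, and every player learns $\theta$. As in \cite{LSX}, ambiguity concerns only the future value of $\xi$.

Several lines of work bear on this question. For finite parameter sets, Cripps et al.\ \cite{CEMS} show that private observations make the parameter approximate common knowledge when the signals are finite or conditionally independent, and Frick et al.\ \cite{FII} study the speed of this process and its consequences for play. Liang \cite{Liang} and Tao and Xu \cite{TX} obtain convergence results with continuous parameters and public data. Private normal signals of a continuous parameter are the subject of global games. There, vanishing noise selects a Nash equilibrium in $2\times2$ games \cite{CvD} and in games with strategic complementarities \cite{FMP}. Without complementarities, equilibrium strategies may be non-monotone \cite{KLM}. In the negative direction, Kajii and Morris \cite{KM} show that a unique Nash equilibrium need not be robust to incomplete information, and Weinstein and Yildiz \cite{WY} show how sensitive predictions are to higher-order beliefs. Both results use information structures built for the purpose. Levy \cite{Levy} gives a non-convergence result for rational learning in repeated games, where the players learn from one another's actions. We are not aware of an earlier example in which i.i.d.\ sampling from a fixed, common statistical model keeps all equilibria of a one-shot game away from Nash equilibrium.

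Our contributions are the following.
\begin{itemize}
\item \textbf{A characterization in terms of the prior.} Fix an identifiable family of Lebesgue densities, a common prior and the radii. At an atom of the prior, all PSE of all bounded strictly concave games approach the Nash equilibria. On the nonatomic part, there are a game and unequal sample sizes for which every sequence of PSE stays away from the unique Nash equilibrium almost surely (Theorem~\ref{thm:main}). BDRNE converge in both cases.

\item \textbf{Failure with equal sample sizes.} For normal data and any positive Lipschitz prior density, we give a quadratic entry game in which no sequence of PSE converges to the Nash equilibrium, for an open set of interaction coefficients (Theorem~\ref{thm:entry}). The Nash equilibrium is unique for all but one value of $\theta$, and the Gauss--Seidel method finds it from every starting point. Thus a global game with independent normal noise need not select a Nash equilibrium at all.

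\item \textbf{A characterization in terms of the game.} For unconstrained quadratic games with interaction matrix $B$, normal data and a normal prior, PSE converge in mean square for all square-integrable payoff shifts and all diverging sample sizes exactly when $I-B$ is a P-matrix (Theorem~\ref{thm:P}). For BDRNE it is enough that $I-B$ be invertible.
\end{itemize}

Section~\ref{se:general} treats general statistical models. Sections~\ref{se:entry} and~\ref{se:quadratic} treat the entry game and unconstrained quadratic games. Section~\ref{se:conclusion} discusses the limits of the results.

\section{Private-sample equilibria}\label{se:general}

In this section we show that PSE exist and determine the priors under which they converge.

\subsection{Existence of PSE}

\begin{assumption}\label{ass}
\begin{itemize}
\item[(a)] $\Theta\subset\R^d$ is a Borel set. Each $Q_\theta$ has a Lebesgue density $f_\theta(\xi)$, jointly measurable in $(\theta,\xi)$, and $\theta\mapsto Q_\theta$ is injective.
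\item[(b)] Each $\X_j$ is a nonempty compact convex subset of a Euclidean space. Each $v_j$ is bounded, measurable in $\theta$, continuous in $x$ and strictly concave in $x_j$.
\end{itemize}
\end{assumption}

Part (a) concerns the statistical model and requires no smoothness. Part (b) concerns the game. It makes best responses unique, so $\mathcal G(\theta)$ has no properly mixed equilibria. For bounded $u_j$, measurability in $\theta$ follows from the dual formula for \eqref{eq:v}; see \cite[Section~2.4]{LSX}. For almost sure statements, each player has an infinite sequence of observations and $D_j$ consists of the first $N_j$ of them.

For a sample $D$ of size $N$ and $\varphi\in L^2(\mu)$, define
\[
P_N\varphi(D):=\E[\varphi(\theta)\,|\,D],\qquad P_N^*y(\theta):=\E_\theta[y(D)],\qquad S_N:=P_N^*P_N .
\]
The operators $P_N$ and $P_N^*$ are adjoint contractions, so $0\le S_N\le I$ on $L^2(\mu)$. By conditional independence, player $j$'s expectation of a rival's strategy $x_k$ is $P_{N_j}P_{N_k}^*x_k$. Let $\mathcal U:=\{\varphi\in L^2(\mu):|\varphi|\le1\}$.

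\begin{proposition}\label{pro:basic}
Under Assumption~\ref{ass}, the following hold.
\begin{itemize}
\item[(i)] A PSE exists for all sample sizes.
\item[(ii)] For $\varphi\in L^2(\mu)$, $P_N\varphi\to\varphi(\theta)$ almost surely and in $L^2$. Hence $S_N\to I$ strongly.
\item[(iii)] $S_N\mathcal U$ is compact in $L^2(\mu)$ for every $N$.
\item[(iv)] For $\mu$-almost every $\theta$, almost surely under $\theta$, every cluster point of BDRNE as $\min_jN_j\to\infty$ is a Nash equilibrium of $\mathcal G(\theta)$.
\end{itemize}
\end{proposition}

These facts are standard. Part (ii) is Doob's consistency theorem \cite{Doob}, and Part (iv) is the form that the convergence theorem of \cite{LSX} takes here.

\medskip\noindent
\textbf{Proof.} \underline{Part (i)}. The joint law of the samples has a Lebesgue density, so it is absolutely continuous with respect to the product of its marginals. Balder \cite{Balder} proves that a Bayesian game with this property, compact metric action sets, and bounded measurable payoffs that are continuous in the actions has an equilibrium in behavioral strategies. Apply this to the payoffs $\E[v_j(x,\theta)\,|\,D_1,\dots,D_n]$. By strict concavity the equilibrium is pure.

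\underline{Part (ii)}. An infinite sample determines $Q_\theta$, and hence $\theta$, in a measurable way. The claim follows from martingale convergence.

\underline{Part (iii)}. Every sequence in $\mathcal U$ has a subsequence $\varphi_k$ that converges weak$^*$ in $L^\infty(\mu)$ to some $\varphi\in\mathcal U$. By Bayes' formula the posterior has a density with respect to $\mu$. Thus $P_N\varphi_k\to P_N\varphi$ almost everywhere, and by bounded convergence in $L^2$.

\underline{Part (iv)}. Martingale convergence in the separable Banach space $C(\prod_j\X_j)$ shows that the objectives in \eqref{eq:BDRNE} converge to $v_j(\cdot,\theta)$ uniformly, almost surely. We may therefore pass to the limit in the equilibrium inequalities. \hfill$\Box$

\subsection{Convergence of PSE}

Let $\Theta_c:=\{\theta:\mu(\{\theta\})=0\}$, and let $\mu_c$ be the restriction of $\mu$ to $\Theta_c$. The prior is purely atomic when $\mu(\Theta_c)=0$.

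For continuous functions $h:\R^l\to[0,1]$ and $F:[0,1]\to[-\frac12,\frac12]$, consider the game with players $0,1,2,3$, decision sets $\X_0=[0,1]$ and $\X_1=\X_2=\X_3=[-1,1]$, and payoffs
\begin{equation}\label{eq:game}
\begin{aligned}
u_0&=x_0h(\xi)-\tfrac12x_0^2, &\qquad u_1&=-\tfrac12\big(x_1-F(x_0)-x_2+x_3\big)^2,\\
u_2&=-\tfrac12(x_2-x_1)^2, & u_3&=-\tfrac12(x_3-x_1)^2 .
\end{aligned}
\end{equation}
Here $v_j=u_j$ for $j\ge1$, and $v_0=x_0t(\theta)-\frac12x_0^2$, where
\begin{equation}\label{eq:t}
t(\theta):=T_\theta(h):=\inf\big\{\E_Q[h]:\KL(Q\,\|\,Q_\theta)\le\epsilon_0\big\}.
\end{equation}
The game satisfies Assumption~\ref{ass}(b). The only Nash equilibrium of $\mathcal G(\theta)$ is
\begin{equation}\label{eq:NE}
x_0^*=t(\theta),\qquad x_1^*=x_2^*=x_3^*=F(t(\theta))\in[-\tfrac12,\tfrac12],
\end{equation}
and the Gauss--Seidel method reaches it in two sweeps from any starting point.

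\begin{theorem}[Convergence holds exactly on the atoms]\label{thm:main}
Let Assumption~\ref{ass}(a) hold, and let the prior and the radii be arbitrary.
\begin{itemize}
\item[(i)] Let $\mu(\{\theta\})>0$. Take any game satisfying Assumption~\ref{ass}(b) and any sequence of PSE $x^k$ whose sample sizes all tend to infinity. Then, almost surely under $\theta$, every cluster point of the decisions $(x_j^k(D_j))_j$ is a Nash equilibrium of $\mathcal G(\theta)$.
\item[(ii)] There are a game of the form \eqref{eq:game} and integers $L_M\ge M$ with the following property. For each $M$, let $x^M$ be any PSE with sample sizes $(L_M,L_M,L_M,M)$. Then for $\mu$-almost every $\theta\in\Theta_c$,
\[
|x_1^M(D_1)|\to1\quad\text{almost surely under }\theta .
\]
In particular, every cluster point is at distance at least $\frac12$ from the Nash equilibrium \eqref{eq:NE}.
\end{itemize}
Consequently, the conclusion of Proposition~\ref{pro:basic}(iv) holds for PSE in all games satisfying Assumption~\ref{ass}(b), along every sequence of diverging sample sizes, if and only if $\mu$ is purely atomic.
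\end{theorem}

The idea behind Part (ii) is as follows. Players 1 and 2 know $\theta$ almost exactly and want to match each other. Their common decision can be interior only where the expected decision of player 3 equals $F(t(\theta))$. Player 3 has a smaller sample, so its expected decision, as a function of $\theta$, is confined to a compact set. We choose $F$ so that no member of this set agrees with $F\circ t$ on a non-null part of $\Theta_c$. Players 1 and 2 are then driven to $\pm1$, with a sign that depends on details of $\theta$ which player 3 cannot resolve. This resembles Harsanyi's purification \cite{H73}, except that two players share the purifying variable.

Two lemmas provide $h$ and $F$.

\begin{lemma}\label{lem:h}
There is a continuous $h:\R^l\to[0,1]$ such that $t(\theta)\ne t(\theta')$ for $\mu_c\otimes\mu_c$-almost every $(\theta,\theta')$.
\end{lemma}

\noindent
\textbf{Proof.} Write $\epsilon=\epsilon_0$. On bounded Borel functions, $T_\theta$ is positively homogeneous, commutes with adding constants, and is $1$-Lipschitz in the supremum norm. The Donsker--Varadhan inequality gives
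\begin{equation}\label{eq:DV}
\E_Q[g]\le \big(\epsilon+\ln\E_{Q_\theta}[e^{Lg}]\big)/L\quad\text{if }\KL(Q\,\|\,Q_\theta)\le\epsilon\text{ and }L>0.
\end{equation}
Applying this to $|g_k-g|$ with large $L$ shows that $T_\theta(g_k)\to T_\theta(g)$ whenever $g_k\to g$ boundedly and almost everywhere. Let $\tau_1,\tau_2,\dots$ list the functions $\cos(q\cdot\xi)$ and $\sin(q\cdot\xi)$ for nonzero rational vectors $q$, taking one vector from each pair $\pm q$. Let $q_i$ be the frequency of $\tau_i$.

Fix $\theta\ne\theta'$. We first find a finite linear combination $g$ of the $\tau_i$ with $T_\theta(g)\ne T_{\theta'}(g)$. By taking Fej\'er means on growing cubes, every bounded Borel function is a bounded almost everywhere limit of such combinations plus constants. So it suffices to find a bounded Borel $g$. This is clear for $\epsilon=0$. For $\epsilon>0$, the range of the atomless vector measure $(Q_\theta,Q_{\theta'})$ is convex by Lyapunov's theorem. It contains $(0,0)$, $(1,1)$ and a point below the diagonal. Hence some set $A$ satisfies $Q_\theta(A)>e^{-\epsilon}>Q_{\theta'}(A)$. The choice $Q=Q_\theta(\cdot\,|A)$ gives $T_\theta(-\one_A)=-1$, whereas \eqref{eq:DV} at $\theta'$, applied to $\one_A$ with large $L$, gives $T_{\theta'}(-\one_A)>-1$.

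Now let $c_i$ be independent and uniform on $[-1,1]$, and put
\[
h_c:=\sum_i c_i\,2^{-i}e^{-|q_i|^2}\tau_i .
\]
This function is bounded and real analytic. Choose $k$ with $g\in\operatorname{span}(\tau_1,\dots,\tau_k)$. Fix $(c_i)_{i>k}$ with $c_{k+1}\ne0$, and let $(c_1,\dots,c_k)$ range over all of $\R^k$. By uniqueness of trigonometric coefficients $h_c$ is never constant, so its level sets are Lebesgue null.

We claim that $T_\theta(h_c)$ is analytic in $(c_1,\dots,c_k)$. For $\epsilon=0$ it is affine. For $\epsilon>0$, let $Q^\beta$ be the probability measure proportional to $e^{-\beta h_c}Q_\theta$. The divergence $\KL(Q^\beta\|Q_\theta)$ is analytic in $(\beta,c_1,\dots,c_k)$, vanishes at $\beta=0$, and has derivative $\beta\operatorname{Var}_{Q^\beta}(h_c)>0$ in $\beta>0$. It tends to infinity with $\beta$, because $h_c$ has no atom at its essential infimum. So it equals $\epsilon$ at a unique $\beta$, which is analytic in $(c_1,\dots,c_k)$ by the implicit function theorem. By \eqref{eq:DV}, this $Q^\beta$ attains the infimum in \eqref{eq:t}, and the claim follows.

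The analytic function $T_\theta(h_c)-T_{\theta'}(h_c)$ is nonzero when the first $k$ terms of $h_c$ add up to a large multiple of $g$. Its zero set is therefore null. Thus $T_\theta(h_c)\ne T_{\theta'}(h_c)$ almost surely, for each pair $\theta\ne\theta'$. The diagonal is $\mu_c\otimes\mu_c$-null, so by Fubini's theorem almost every $h_c$ separates almost every pair. An increasing affine map brings its values into $[0,1]$. \hfill$\Box$

\begin{lemma}\label{lem:F}
Let $h$ be as in Lemma~\ref{lem:h}. For all $F$ in a dense $G_\delta$ subset of $C[0,1]$,
\begin{equation}\label{eq:F}
\mu_c\{F\circ t=S_M\varphi\}=0\quad\text{for every }M\ge1\text{ and every }\varphi\in\mathcal U .
\end{equation}
\end{lemma}

\noindent
\textbf{Proof.} Let $E_{M,m}$ be the set of $F$ such that $\mu_c\{F\circ t=\psi\}\ge1/m$ for some $\psi\in S_M\mathcal U$. By Baire's theorem, it suffices to show that $E_{M,m}$ is closed and has empty interior.

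Let $F_k\in E_{M,m}$ converge uniformly to $F$, with corresponding functions $\psi_k$. By Proposition~\ref{pro:basic}(iii), along a subsequence $\psi_k\to\psi\in S_M\mathcal U$ almost everywhere. The set of points that lie in infinitely many of the sets $\{F_k\circ t=\psi_k\}$ has $\mu_c$-measure at least $1/m$, and $F\circ t=\psi$ almost everywhere on it. So $E_{M,m}$ is closed.

Next fix $F$ and $\eta>0$, and put $r=\eta/(8m)$. Let $\psi_1,\dots,\psi_p$ be an $r/(2m)$-net of $S_M\mathcal U$ in $L^1(\mu)$. By Markov's inequality, every $\tilde F\in E_{M,m}$ satisfies
\[
Y_i(\tilde F):=\mu_c\{|\tilde F\circ t-\psi_i|\le r\}\ge\frac1{2m}\quad\text{for some }i .
\]
Let $\Lambda(z):=2\operatorname{dist}(z,\mathbb Z)$, and let $U$ and $V$ be independent and uniform on $[0,1]$ and $[0,R]$. Consider the random function $\tilde F(z):=F(z)+\eta\Lambda(U+Vz)$. For each $z$, $\Lambda(U+Vz)$ is uniform on $[0,1]$. Hence $Y_i(\tilde F)$ has mean at most $2r/\eta=1/(4m)$. For $z\ne z'$, the law of $(U+Vz,U+Vz')$ modulo $1$ tends in total variation to the uniform law on the torus as $R\to\infty$. By Lemma~\ref{lem:h} and dominated convergence, the variance of $Y_i(\tilde F)$ tends to zero. For large $R$, some realization therefore has $Y_i(\tilde F)<1/(2m)$ for all $i$. It lies outside $E_{M,m}$ and within distance $\eta$ of $F$. \hfill$\Box$

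\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:main}.} \underline{Part (i)}. Let $\nu_j^k$ be the law of $x_j^k(D_j)$ under $\theta$, and put
\[
V_j^k(y):=\int v_j(y,x_{-j},\theta)\prod_{i\ne j}\nu_i^k(dx_i).
\]
Let $z_j^k$ be the unique maximizer of $V_j^k$; it is not random. Since $\theta$ is an atom, Proposition~\ref{pro:basic}(ii) gives $\mu(\{\theta\}|D_j)\to1$ almost surely under $\theta$, and \eqref{eq:PSE} also holds almost surely under $\theta$. On this event, $x_j^k(D_j)$ maximizes a function whose uniform distance from $V_j^k$ tends to zero.

Along any subsequence on which the laws $\nu_i^k$ converge weakly, $V_j^k$ converges uniformly to a continuous strictly concave function. Both $x_j^k(D_j)$ and $z_j^k$ then converge to its maximizer. By compactness, $x_j^k(D_j)-z_j^k\to0$ almost surely along the whole sequence. Finally, if $z^k\to z$ along a subsequence, then $\nu_i^k\to\delta_{z_i}$ for all $i$ along it. So $z_j$ maximizes $v_j(\cdot,z_{-j},\theta)$ for every $j$.

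\underline{Part (ii)}. Take $h$ from Lemma~\ref{lem:h} and $F$ from Lemma~\ref{lem:F} with $|F|\le\frac12$. Put $g:=F\circ t$. Fix $M$, and consider a PSE with sample sizes $(L,L,L,M)$. Player 0 plays $P_Lt$. By Proposition~\ref{pro:basic}(ii), $g_L:=P_L^*[F(P_Lt)]$ tends to $g$ in $L^2(\mu)$ as $L\to\infty$. Write $y=x_1$ and $w=P_L^*y$, and let $\Pi$ be the projection onto $[-1,1]$. The remaining equilibrium conditions are
\begin{equation}\label{eq:fix}
x_2=P_Lw,\qquad x_3=P_Mw,\qquad y=\Pi\big(P_L[g_L+S_Lw-S_Mw]\big).
\end{equation}
The last equation is the first-order condition for minimizing
\[
J_L(y):=\tfrac12\big(\|y\|^2-\langle w,S_Lw\rangle\big)+\tfrac12\langle w,S_Mw\rangle-\langle g_L,w\rangle,\qquad w=P_L^*y,
\]
over $|y|\le1$. The first term is a nonnegative quadratic form, since $\langle w,S_Lw\rangle\le\|w\|^2\le\|y\|^2$. So $J_L$ is convex, and every PSE minimizes it.

We claim that
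\begin{equation}\label{eq:claim}
\sup_{\text{PSE}}\ \E\big[(1-|x_1|)\one_{\Theta_c}(\theta)\big]\to0\quad\text{as }L\to\infty .
\end{equation}
Take any PSE strategies $y_L$ along any sequence $L\to\infty$. After passing to a subsequence, $w_L:=P_L^*y_L$ converges weakly to some $w\in\mathcal U$. Define $J(\varphi):=\frac12\langle\varphi,S_M\varphi\rangle-\langle g,\varphi\rangle$. For every $\varphi\in\mathcal U$,
\[
J(w)\le\liminf_LJ_L(y_L)\le\lim_LJ_L(P_L\varphi)=J(\varphi).
\]
The first inequality follows by dropping the first term of $J_L$ and using weak lower semicontinuity. The equality holds because $S_L\to I$ strongly. Thus $w$ minimizes $J$ on $\mathcal U$, which implies
\[
w=\operatorname{sign}(g-S_Mw)\quad\text{almost everywhere on }\{g\ne S_Mw\}.
\]
By \eqref{eq:F}, $|w|=1$ almost everywhere on $\Theta_c$. Hence
\[
\E\big[|y_L|\one_{\Theta_c}(\theta)\big]\ge\E\big[y_L\,w(\theta)\one_{\Theta_c}(\theta)\big]=\langle w_L,w\one_{\Theta_c}\rangle\to\mu(\Theta_c).
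\]
This proves \eqref{eq:claim}.

Choose $L_M\ge M$ so that the supremum in \eqref{eq:claim} is at most $2^{-M}$. For any sequence of PSE $x^M$, the sum $\sum_M(1-|x_1^M|)\one_{\Theta_c}(\theta)$ has finite expectation. Its terms therefore tend to zero almost surely, and Fubini's theorem completes the proof. \hfill$\Box$

\section{PSE in an entry game}\label{se:entry}

Theorem~\ref{thm:main}(ii) uses unequal sample sizes, a function $F$ that is merely continuous, and exactly balanced coefficients. For normal data, we now obtain non-convergence of all PSE without these three features. We use instead one player whose payoff is linear in its own decision.

Let $Q_\theta=\mathcal N(\theta,1)$, let the prior have a positive Lipschitz density $\rho$ on $\R$, and let every player have a sample of size $N$. Player 0 is an entrant who chooses a scale $x_0\in[0,1]$ and earns $u_0=x_0\xi$. Then
\[
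v_0=x_0(\theta-\theta_0),\qquad\theta_0:=\sqrt{2\epsilon_0}.
\]
Three incumbents choose $x=(x_1,x_2,x_3)$ in $\X:=[-1,1]\times[-2,2]\times[-3,3]$ and earn
\begin{equation}\label{eq:entry}
u_j=-\tfrac12\big(x_j-(Bx)_j-c_jx_0\big)^2,\qquad j=1,2,3 .
\end{equation}
The vector $c\in\R^3$ measures the effect of entry. The matrix $B$ always has zero diagonal, and we take it close to
\[
B_a:=\begin{pmatrix}0&a&-a\\1&0&0\\0&1&0\end{pmatrix},\qquad\det(\lambda I-B_a)=\lambda^3-a\lambda+a .
\]

\subsection{Non-convergence of PSE}

Fix $a$, and let $\|B-B_a\|$ and $|c|$ be small. Then the constraints of players 2 and 3 never bind, and $x^\sharp:=(I-B)^{-1}c$ is interior to $\X$. For $B=B_a$ and fixed $x_0$, two Gauss--Seidel sweeps give a constant map. On differences, the projection of $x_1$ acts as multiplication by a number in $[0,1]$, so two sweeps give a contraction for all $B$ near $B_a$. For $\theta\ne\theta_0$, the game $\mathcal G(\theta)$ therefore has the unique Nash equilibrium
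\[
x_0^*(\theta)=\one_{\{\theta>\theta_0\}},\qquad x^*(\theta)=x^\sharp\one_{\{\theta>\theta_0\}},
\]
and the Gauss--Seidel method converges to it globally. The BDRNE equals it for all large $N$, almost surely. A PSE exists, because the entrant has a dominant strategy and the proof of Proposition~\ref{pro:basic}(i) applies to the incumbents.

Put $a_*:=27/4$. For $a>a_*$, the matrix $B_a$ has one negative eigenvalue and two eigenvalues $\lambda_1<\lambda_2$ in $(1,\infty)$. Both $\lambda_i$ tend to $3/2$ as $a\downarrow a_*$, and their left eigenvectors are $\ell_i=(1,\lambda_i,\lambda_i^2-a)$. For $B$ near $B_a$, we write $\lambda_i$ and $\ell_i$ for the nearby eigenvalues and left eigenvectors, again with first coordinate $1$.

\begin{theorem}[Failure with equal sample sizes]\label{thm:entry}
In the entry game, the following hold.
\begin{itemize}
\item[(i)] If $B=B_a$ with $0\le a<a_*$ and $|c|$ is small enough, then the PSE is unique up to null sets and $\sum_j\E|x_j(D_j)-x_j^*(\theta)|^2\to0$.
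\item[(ii)] There is $\delta>0$ such that each $a\in(a_*,a_*+\delta)$ admits an $\eta>0$ with the following property. Let $\|B-B_a\|<\eta$ and $|c|<\eta$, and suppose that $c$ is not on the line $\{\ell_1\cdot c=\ell_2\cdot c=0\}$. Then there are $r,\kappa_0>0$ such that, for all sufficiently large $N$, every PSE satisfies
\begin{equation}\label{eq:far}
\sum_{j=1}^3\E_\theta\big|x_j(D_j)-x_j^*(\theta)\big|\ge\kappa_0
\end{equation}
either for all $\theta\in[\theta_0-r,\theta_0-r/2]$ or for all $\theta\in[\theta_0+r/2,\theta_0+r]$.
\end{itemize}
\end{theorem}

In case (ii), no sequence or subsequence of PSE converges in probability to the Nash equilibrium under the prior. The coefficients $(B,c)$ covered by this case form an open set, and the effect of entry can be arbitrarily small.

The entrant is in doubt only when $\theta$ is within about $N^{-1/2}$ of $\theta_0$. The proof shows that its switch excites an oscillation in the incumbents' strategies, with wavelength of order $N^{-1/2}$, which persists over a range of $\theta$ that does not shrink with $N$. Taking expectations over a rival's sample acts as a diffusion, and the oscillation is analogous to a Turing pattern \cite{Turing}. The main difficulty is to show that the constraint on $x_1$ cannot cancel it.

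\subsection{Amplitudes of oscillation}

Let $\gamma$ be the density of $\mathcal N(0,2)$, let $Ky:=\gamma*y$, and let $H:=\one_{(0,\infty)}$. With the convention $\hat y(\zeta)=\int e^{-i\zeta s}y(s)\,ds$, we have $\hat\gamma(\zeta)=e^{-\zeta^2}$. For $\lambda>1$, put $\omega:=\sqrt{\ln\lambda}$ and
\[
G_\lambda(s):=e^{i\omega s}\Big(H(s)-\lambda\int_{-\infty}^se^{-i\omega u}\gamma(u)\,du\Big).
\]
Since $\lambda\hat\gamma(\omega)=1$, for $s>0$ the bracket equals $\lambda\int_s^\infty e^{-i\omega u}\gamma(u)\,du$. Thus $G_\lambda$ is bounded with Gaussian tails, and $\lambda\mapsto G_\lambda$ is a $C^1$ map into $L^1(\R)$. Differentiation gives, for bounded measurable $y$,
\begin{equation}\label{eq:G}
\Big(\frac d{ds}-i\omega\Big)(G_\lambda*y)=y-\lambda Ky\quad\text{a.e.},\qquad
\hat G_\lambda(\zeta)=\frac{1-\lambda e^{-\zeta^2}}{i(\zeta-\omega)} .
\end{equation}
On $\R^3$, let $\Pi$ project the first coordinate onto $[-1,1]$ and leave the others unchanged. The next lemma says that the constraint can bind only where an oscillation is already present.

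\begin{lemma}\label{lem:contact}
There is $\delta>0$ such that each $a\in(a_*,a_*+\delta)$ admits a $\beta>0$ with the following property. Let $\|B-B_a\|\le\beta$. Let $x:\R\to\X$ be measurable and satisfy $x=\Pi(BKx+f)$ at every point of $[s_0-1/\beta,s_0+1/\beta]$, where $|f|\le\beta$. If $|x_1(s_0)|=1$, then
\[
\max_{k=1,2}\big|G_{\lambda_k}*(\ell_k\cdot x)(s_0)\big|\ge\beta .
\]
\end{lemma}

\noindent
\textbf{Proof.} We may take $s_0=0$. We use the following compactness property twice. Suppose that $x^n:\R\to\X$ solve $x^n=\Pi(B^nKx^n+f^n)$ on intervals that exhaust $\R$, with $B^n\to B$ and $\sup|f^n|\to0$. The functions $Kx^n$ are uniformly bounded and uniformly Lipschitz. By the equation, a subsequence of $x^n$ converges locally uniformly to a continuous solution of $x=\Pi(BKx)$ on $\R$.

It therefore suffices to prove the following for all $a>a_*$ close to $a_*$: no solution $x:\R\to\X$ of $x=\Pi(B_aKx)$ has $|x_1(0)|=1$ and $G_{\lambda_k}*(\ell_k\cdot x)(0)=0$ for $k=1,2$. Suppose instead that there are such solutions $x^n$ for a sequence $a_n\downarrow a_*$. Passing to a subsequence, they converge locally uniformly to a solution $x$ for $a=a_*$ with $|x_1(0)|=1$.

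We first identify $x$. Put $y=x_1$. Then $x_2=Ky$, $x_3=K^2y$ and $y=\Pi(m*y)$, where $m:=a_*(\gamma*\gamma-\gamma*\gamma*\gamma)$. Writing $z=e^{-\zeta^2}$, we have
\[
\hat m(\zeta)=\tfrac{27}4z^2(1-z)\le1,
\]
with equality only at $\zeta=\pm\omega_*$, where $\omega_*:=\sqrt{\ln(3/2)}$. The function $\nu:=m*y-y$ satisfies $y\nu=|\nu|$. Since $m$ is even, every smooth compactly supported $\chi$ satisfies
\begin{align*}
\int\chi^2|\nu|&=\langle\chi y,m*(\chi y)\rangle-\|\chi y\|_2^2+\frac12\iint\big(\chi(s)-\chi(u)\big)^2m(s-u)y(s)y(u)\,ds\,du\\
&\le\frac12\|\chi'\|_2^2\int u^2|m(u)|\,du ,
\end{align*}
where we used Plancherel's theorem and $|y|\le1$. Take $\chi(0)=1$, replace $\chi$ by $\chi(\cdot/R)$, and let $R\to\infty$. This gives $\nu=0$. So $y=m*y$, and the Fourier transform of $y$ is supported on $\{\pm\omega_*\}$. As $y$ is bounded, it is a sinusoid. Since $|y|\le1=|y(0)|$, we conclude that
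\begin{equation}\label{eq:wave}
x(s)=\pm\big(1,\tfrac23,\tfrac49\big)\cos(\omega_*s).
\end{equation}

Now define
\[
\Psi_n(\lambda):=G_\lambda*\big(x_1^n+\lambda x_2^n+(\lambda^2-a_n)x_3^n\big)(0).
\]
Near $\lambda=3/2$, these functions converge in $C^1$ to the corresponding function $\Psi$ for $x$ and $a_*$. Each $\Psi_n$ vanishes at two distinct points, and these points tend to $3/2$. The average of $\Psi_n'$ between them is zero, so $\Psi'(3/2)=0$. On the other hand, \eqref{eq:wave} gives
\[
\Psi(\lambda)=\pm\Big(1+\tfrac23\lambda+\tfrac49\big(\lambda^2-\tfrac{27}4\big)\Big)\cdot\frac{\hat G_\lambda(\omega_*)+\hat G_\lambda(-\omega_*)}2 .
\]
At $\lambda=3/2$ the first factor vanishes and has derivative $2$. By \eqref{eq:G}, the second factor equals $-i\omega_*$ there. Hence $\Psi'(3/2)\ne0$, a contradiction. \hfill$\Box$

\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:entry}.} A player's posterior depends on its sample only through $s:=\sqrt N(\bar\xi-\theta_0)$, where $\bar\xi$ is the sample mean. The posterior mean is strictly increasing in $s$, so the entrant's strategy $x_0(s)$ is a threshold rule. Let $K_N:=P_NP_N^*$. After a change on null sets, the incumbents' strategies are functions of $s$ that satisfy
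\begin{equation}\label{eq:exact}
x=\Pi\big(BK_Nx+c\,K_Nx_0\big)\quad\text{at every }s\in\R .
\end{equation}

\underline{Part (i)}. Eliminating $x_2$ and $x_3$ gives
\[
x_1=\Pi\big(a(K_N^2-K_N^3)x_1+p(K_N)x_0\big),
\]
where $p(z)=c_1z+a(c_2z^2-c_2z^3-c_3z^2)$ and $p(1)=x_1^\sharp$. On the $L^2$ space of the law of $s$, the operator $K_N$ is self-adjoint with spectrum in $[0,1]$. So the right-hand side is a contraction in $x_1$ with modulus $4a/27<1$, and the PSE is unique. Since $x_0\to\one_{\{\theta>\theta_0\}}$ in $L^2$, we have $\|K_Nx_0-x_0\|\to0$. Thus $x_1^\sharp x_0$ solves the equation up to an error that vanishes in $L^2$, and $\|x_1-x_1^\sharp x_0\|\to0$. The equations for $x_2$ and $x_3$ then give $\|x-x^\sharp x_0\|\to0$.

\underline{Part (ii)}. Take $\delta$ and $\beta$ from Lemma~\ref{lem:contact}. Put
\[
q:=KH-H,\qquad\omega_k:=\sqrt{\ln\lambda_k},\qquad b_k:=\ell_k\cdot x^\sharp=\frac{\ell_k\cdot c}{1-\lambda_k}.
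\]
Then $q\in L^1(\R)$, and $\hat q(\omega)=(e^{-\omega^2}-1)/(i\omega)\ne0$ for $\omega\neq0$. Choose $\eta\le\beta/2$ so small that the statements preceding the theorem hold and
\[
|b_k|\,\|G_{\lambda_k}\|_1\le\beta/2,\qquad|b_k|\,\|q\|_1\le\beta/8,\qquad k=1,2 .
\]
By the assumption on $c$, the number $\kappa:=\max_k|b_k\hat q(\omega_k)|$ lies in $(0,\beta/8]$. All constants below are independent of $N$ and of the equilibrium.

\emph{Step 1: approximation by a convolution equation.} Put $u:=\sqrt N(\theta-\theta_0)$, so that $s\sim\mathcal N(u,1)$ given $\theta$. The posterior density of $u$ is proportional to $e^{-(u-s)^2/2}\rho(\theta_0+u/\sqrt N)$. The density $\rho$ is Lipschitz and is bounded away from zero on $[\theta_0-1,\theta_0+1]$. Hence, uniformly for $|s|\le\sqrt N$, the posterior is within $O(N^{-1/2})$ of $\mathcal N(s,1)$ in total variation, and its mean is $s+O(N^{-1/2})$. In particular, the entrant's threshold is $O(N^{-1/2})$. So \eqref{eq:exact} becomes
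\begin{equation}\label{eq:approx}
x=\Pi\big(BKx+c\,KH+e\big),\qquad|e(s)|\le CN^{-1/2}\quad\text{for }|s|\le\sqrt N .
\end{equation}
Fix $r\in(0,\frac12)$ with $2rC\max_k|\ell_k|\le\kappa/4$. Then
\begin{equation}\label{eq:err}
\int_{-r\sqrt N}^{r\sqrt N}|\ell_k\cdot e(s)|\,ds\le\kappa/4,\qquad k=1,2 .
\end{equation}

\emph{Step 2: the amplitudes.} Define the Lipschitz functions
\[
Z_k(s):=\exp(-i\omega_ks)\;G_{\lambda_k}*\big(\ell_k\cdot(x-x^\sharp H)\big)(s),\qquad|Z|:=\max_k|Z_k| .
\]
Let $N$ be large and $|s|\le r\sqrt N$. If $|x_1(s)|=1$, then Lemma~\ref{lem:contact} applies with $f=cKH+e$ and gives $|Z(s)|\ge\beta-\beta/2$. So the projection in \eqref{eq:approx} is inactive wherever $|Z(s)|<\beta/2$. At almost every such point, multiplying \eqref{eq:approx} by $\ell_k$ and using \eqref{eq:G} gives
\begin{equation}\label{eq:Z}
\exp(i\omega_ks)Z_k'=(\ell_k\cdot c)KH-b_k(H-\lambda_kKH)+\ell_k\cdot e=b_kq+\ell_k\cdot e .
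\end{equation}

\emph{Step 3: the amplitudes cannot be small on both sides of the threshold.} Let $I_\pm:=\pm\sqrt N\,[r/2,r]$. Suppose that $|Z(s_\pm)|\le\kappa/8$ for some $s_-\in I_-$ and $s_+\in I_+$. If $s\le s_+$ and $|Z|<\beta/2$ on $[s_-,s)$, then \eqref{eq:err} and \eqref{eq:Z} give
\[
|Z(s)|\le\kappa/8+\beta/8+\kappa/4<\beta/4 .
\]
By continuity, $|Z|<\beta/2$ on all of $[s_-,s_+]$. We may therefore integrate \eqref{eq:Z} over this interval, which yields
\[
\frac\kappa4\ge\max_k|Z_k(s_+)-Z_k(s_-)|\ge\kappa-\frac\kappa4-\max_k|b_k|\int_{|s|\ge r\sqrt N/2}|q(s)|\,ds .
\]
This is false for large $N$. Hence $|Z|>\kappa/8$ throughout $I_-$ or throughout $I_+$.

\emph{Step 4: conclusion.} Let $u=\sqrt N(\theta-\theta_0)$ lie in that interval. The function $x-x^\sharp H$ is uniformly bounded, and each $G_{\lambda_k}$ is bounded and integrable. So there are constants $R,\kappa_1>0$ with
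\[
\int_{u-R}^{u+R}|x(s)-x^\sharp H(s)|\,ds\ge\kappa_1 .
\]
For large $N$ we have $x^\sharp H=x^*(\theta)$ on $[u-R,u+R]$. Under $\theta$, each player's statistic $s$ has density at least $(2\pi)^{-1/2}\exp(-R^2/2)$ there. This proves \eqref{eq:far}. \hfill$\Box$

\section{PSE in unconstrained quadratic games}\label{se:quadratic}

Without constraints, the quadratic games in which PSE converge can be described exactly. Let $Q_\theta=\mathcal N(\theta,1)$ and $\mu=\mathcal N(0,1)$. There are $n$ players, $\X_j=\R$, and strategies are square integrable. We specify the full-information payoffs directly:
\begin{equation}\label{eq:LQ}
v_j(x,\theta)=-\tfrac12\big(x_j-(Bx)_j-g_j(\theta)\big)^2,\qquad g\in L^2(\mu)^n .
\end{equation}
The matrix $B$ has zero diagonal and $I-B$ is invertible. The Nash equilibrium is $x^*(\theta)=(I-B)^{-1}g(\theta)$. The BDRNE is $(I-B)^{-1}(P_{N_j}g_j)_j$, and it converges to $x^*(\theta)$ in mean square.

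Recall that a P-matrix is a matrix whose principal minors are all positive. This condition is familiar from complementarity problems \cite{FP}, and principal minors also govern diffusion-driven instability \cite{Cross}. It is weaker than the strict monotonicity conditions that give unique Bayesian equilibria under general information structures \cite{Ui}.

\begin{theorem}[The P-matrix criterion]\label{thm:P}
For the games \eqref{eq:LQ}, the following hold.
\begin{itemize}
\item[(i)] If $I-B$ is a P-matrix, then for every $g$ and all sample sizes there is a unique PSE. It converges to $x^*(\theta)$ in mean square as $\min_jN_j\to\infty$.
\item[(ii)] Otherwise there are $g$, sample sizes $N^m$ with $\min_jN_j^m\to\infty$, and numbers $R_m\to\infty$ such that every PSE with sample sizes $N^m$ has $L^2$ norm at least $R_m$. If some principal minor of $I-B$ is negative, the sample sizes can be taken asymptotically proportional, and $g=c\one_{\{\theta>0\}}$ works for every $c$ outside a hyperplane.
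\item[(iii)] If only equal sample sizes are allowed, then (i) and the first assertion of (ii) hold with the P-matrix condition replaced by the condition that $B$ has no eigenvalue in $[1,\infty)$.
\end{itemize}
\end{theorem}

\noindent
\textbf{Proof.} A profile is a PSE exactly when $x_j=P_{N_j}z_j$ for a solution $z\in L^2(\mu)^n$ of $z=B(S_{N_j}z_j)_j+g$. Let $\mathsf h_k$ be the orthonormal Hermite polynomials. The squared correlation of $\theta$ with the sample mean is $N/(N+1)$, so Mehler's formula gives $S_N\mathsf h_k=(N/(N+1))^k\mathsf h_k$. In terms of the Hermite coefficients $z^k,g^k\in\R^n$, the equation reads
\begin{equation}\label{eq:herm}
(I-B\Delta_k)z^k=g^k,\qquad\Delta_k:=\operatorname{diag}\Big(\big(\tfrac{N_j}{N_j+1}\big)^k\Big),\qquad k\ge0 .
\end{equation}
For $\Delta=\operatorname{diag}(d_j)$, the function $\det(I-B\Delta)$ is affine in each $d_j$. Its values at the vertices of $[0,1]^n$ are $1$ and the principal minors of $I-B$. So it has no zero on this cube if and only if $I-B$ is a P-matrix.

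\underline{Part (i)}. The inverses $(I-B\Delta)^{-1}$ are uniformly bounded on the cube, so \eqref{eq:herm} has a unique solution $z$. For fixed $k$, $\Delta_k\to I$ as the samples grow. Dominated convergence gives $z\to x^*$ in $L^2(\mu)^n$, and Proposition~\ref{pro:basic}(ii) gives $P_{N_j}z_j\to x_j^*(\theta)$ in mean square.

\underline{Part (ii)}. Choose $\Delta$ in the cube and a unit vector $\ell$ with $\ell^T(I-B\Delta)=0$. Set
\[
N_j(k):=\begin{cases}\lceil\sqrt k\,\rceil,&d_j=0,\\ \lceil k/\ln(1/d_j)\rceil,&0<d_j<1,\\ k^2,&d_j=1.\end{cases}
\]
With these sample sizes $\Delta_k\to\Delta$, so $\delta_k:=|\ell^T(I-B\Delta_k)|\to0$. By \eqref{eq:herm}, every PSE $x$ with sample sizes $N(k)$ satisfies
\begin{equation}\label{eq:blow}
|\ell\cdot g^k|\le\delta_k\|z\|\le\delta_k\big(\|B\|\,\|x\|+\|g\|\big).
\end{equation}
Choose increasing $k_m$ with $\delta_{k_m}\le4^{-m}$, and let $g:=\ell\sum_m2^{-m}\mathsf h_{k_m}$. Then \eqref{eq:blow} gives the first assertion.

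If a principal minor is negative, the determinant takes both signs on the open cube, so we may choose all $d_j\in(0,1)$. Then the sample sizes are asymptotically proportional and $\delta_k=O(1/k)$. For odd $k$, the $k$th Hermite coefficient of $\one_{\{\theta>0\}}$ has absolute value $(k-2)!!/\sqrt{2\pi\,k!}$, which is of exact order $k^{-3/4}$ by Stirling's formula. If $\ell\cdot c\ne0$, then \eqref{eq:blow} shows that $\|x\|$ grows at least like $k^{1/4}$ along odd $k$.

\underline{Part (iii)}. With equal sample sizes, only the matrices $\Delta=dI$ with $d\in[0,1]$ occur. The matrix $I-dB$ is invertible for all such $d$ exactly when $B$ has no eigenvalue in $[1,\infty)$. The arguments above now apply unchanged. \hfill$\Box$

\section{Concluding remarks}\label{se:conclusion}

The convergence of BDRNE depends in an essential way on the Nash conjecture. With private samples, it extends to all bounded strictly concave games only under purely atomic priors. Under a prior with a density it becomes a property of the game, and it does not follow from uniqueness of the Nash equilibrium or from convergence of the Gauss--Seidel method.

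The results have several limits. First, they concern exact equilibria. In the games \eqref{eq:game} and \eqref{eq:entry}, the strategies $\E[x_j^*(\theta)\,|\,D_j]$ converge to the Nash equilibrium and have vanishing expected regret. Our theorems show that no exact equilibrium is close to them. Second, for general statistical models we prove failure only along suitably unequal sample sizes. We do not know which models admit failure with equal sample sizes, beyond the normal model of Section~\ref{se:entry}. Third, the open set in Theorem~\ref{thm:entry} is a set of coefficients for the incumbents; the entrant's payoff does not depend on their decisions. Finally, it remains to find a nonlinear counterpart of the P-matrix criterion, and to decide whether the logit price competition model of \cite{LSX} satisfies it.

\end{document}
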